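# Why GRPO Divides by the Standard Deviation: Minimax Optimality and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) divides each prompt's advantages by the standard deviation of its rewards. Other methods remove this step or use another divisor. We determine which choice is statistically optimal, for sampled rollouts, every group size $G$, and general policies with shared parameters. Suppose that rollout noise dominates, that difficulty levels do not conflict, and that the remaining gain lies on prompts of reward variance at most $V$. We prove that GRPO's suboptimality after $N$ rollouts scales as $\sqrt{(V+1/G)/N}$. In the worst case, no algorithm that sees the rewards and score vectors of at most $G$ rollouts per prompt does better, even with adaptive allocation. We also find the rate of every other advantage rule under the best possible optimizer. Up to constant factors, GRPO's weighting is the only one that is optimal at all difficulties. Finally, we prove a quadratic separation. With large groups, GRPO raises a pass rate of order $\alpha$ to $1-O(\alpha)$ using $\tilde O(1/\alpha)$ rollouts. Any optimizer fed unnormalized minibatch gradients needs $\tilde\Omega(1/\alpha^2)$ rollouts just to triple it.

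## 1 Introduction

GRPO (Shao et al., 2024) is a standard method for reinforcement learning with verifiable rewards (RLVR). It samples several responses to a prompt, centers their rewards, and divides by their standard deviation. The last step is disputed. Dr. GRPO (Liu et al., 2025) removes it as a source of bias, and MaxRL (Tajwar et al., 2026) divides by the mean instead.

Ge et al. (2026) explain the division as a step size adapted to each prompt's curvature. They compare upper bounds on stationarity, with exact per-prompt gradients and known variances. Such a comparison cannot show that the unnormalized method is slower, or that a better optimizer would not close the gap. Their Hessian bound is also proportional to the variance, so it does not single out the square root. We ask:

> *Does normalization provide something that no optimizer can recover, and is the standard deviation the right divisor?*

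Under the conditions stated below, both answers are yes, and the reason is sampling noise. A prompt supplies signal only if it can be improved, but it supplies noise whenever its rewards differ. Without normalization, a prompt with pass rate $\alpha$ has signal of order $\alpha$, against constant noise from prompts that are solved half the time. Dividing by the standard deviation makes all groups with mixed rewards equally noisy, and for large groups it raises that signal to $\sqrt\alpha$. Dividing by the variance goes too far, because rarely solved prompts then drown out the others.

Our contributions are as follows.

- **Minimax optimality.** Sampled GRPO with a constant step size matches a lower bound for all algorithms that use rewards and scores. It does so at every difficulty, without knowing which difficulty matters (Theorems 3.1 and 3.2).
- **Uniqueness.** Every advantage rule has a rate that momentum, Adam, global normalization and other processing of the minibatch gradient cannot improve. Only weightings comparable to GRPO's are optimal (Corollary 3.1).
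- **Global convergence and a quadratic separation.** Raising a pass rate from $3\alpha$ to $1-3\alpha$ costs $\tilde\Theta(1/\alpha+1/(G\alpha^2))$ rollouts with GRPO, which is optimal. It costs $\tilde\Theta(1/\alpha^2)$ without normalization (Theorems 3.3 and 3.4).
- **When normalization helps.** We find each rule's rollout complexity on a fixed population of prompts, including populations where GRPO loses (Theorem 3.5).

**Related works.** Appendix A compares these results with earlier analyses and credits the tools that we use.

## 2 Preliminaries and Problem Settings

**Notation.** We write $V(p)=p(1-p)$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\log(1/\alpha)$.

### 2.1 Problem Setup

**RLVR.** Prompts $x$ are drawn from a distribution $\mathcal D$. A policy $\pi_\theta(\cdot\mid x)$ has parameter $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$ that contains the initial point $\theta_0=0$. A *rollout* is a response $o\sim\pi_\theta(\cdot\mid x)$. It has a reward $r=r(x,o)\in\{0,1\}$ and a *score* $s=\nabla\log\pi_\theta(o\mid x)$. Many responses may be correct. The pass rate, its logit and the objective are

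$$p_x(\theta)=\mathbb E[r\mid x]\in(0,1),\qquad \ell_x=\log\frac{p_x}{1-p_x},\qquad J(\theta)=\mathbb E_x\,p_x(\theta).$$

We assume the usual identities $\mathbb E[s\mid x]=0$ and $\mathbb E[rs\mid x]=\nabla p_x$.

**Assumption 1 (Bounded signal and noise).** For all $x$, $\theta$ and $r$, we have $\|\nabla\ell_x(\theta)\|\le1$ and $\operatorname{tr}\operatorname{Cov}(s\mid x,r)\le\sigma^2$.

The first inequality fixes the unit of $\theta$, so $\sigma^2$ measures the noise-to-signal ratio of one score.

**Learners.** A *learner* repeatedly chooses $\theta\in\Theta$ and a prompt, either fresh from $\mathcal D$ or previously drawn. It then receives the pair $(r,s)$ of a new rollout. Prompts are opaque labels. After at most $N$ rollouts it outputs $\hat\theta\in\Theta$. It may be randomized and computationally unbounded. It has *cap* $G$ if it uses no prompt more than $G$ times.

### 2.2 GRPO and Other Advantage Rules

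Fix $G\ge2$. Suppose that $k$ of $G$ rollouts on a prompt succeed, and let $\bar s_+$ and $\bar s_-$ be the mean scores of the successes and failures. An *advantage rule* is a nonzero vector $a=(a_0,\dots,a_G)\ge0$ with $a_0=a_G=0$. It assigns to the group the gradient

$$g=a_k(\bar s_+-\bar s_-),$$

which is zero for $k\in\{0,G\}$. With $\hat p=k/G$, the usual estimators $\frac1G\sum_jA_js_j$ take this form.

| Rule | Advantage $A_j$ | $a_k$ for $0<k<G$ |
|---|---|---|
| Unnormalized (Dr. GRPO; RLOO up to scale) | $r_j-\hat p$ | $V(\hat p)$ |
| GRPO | $(r_j-\hat p)/\sqrt{V(\hat p)}$ | $\sqrt{V(\hat p)}$ |
| Variance normalization | $(r_j-\hat p)/V(\hat p)$ | $1$ |
| MaxRL | $(r_j-\hat p)/\hat p$ | $1-\hat p$ |

**Algorithm 1 (On-policy training with rule $a$).** For $t=0,\dots,T-1$:

1. Draw $B$ independent prompts, and $G$ rollouts from $\pi_{\theta_t}$ on each.
2. Let $\hat g_t$ be the average of the $B$ group gradients.
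3. Set $\theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t+\eta\hat g_t)$.

The algorithm uses $N=TBG$ rollouts. Our guarantees for it assume $BG\le\sigma^2$. This is the noise-dominated regime, in which one step has too few rollouts to average the noise away.

An *$a$-learner* replaces step 3 and the choice of output by arbitrary randomized functions of all past $\hat g_t$ and all past rewards. This covers every step-size schedule, momentum, Adam, and division by a batch-wide standard deviation.

## 3 Theoretical Results

### 3.1 Signal and Noise of an Advantage Rule

Set $u_k=a_k^2G/(k(G-k))$ for $0<k<G$, and $u_0=u_G=0$. For $k\sim\operatorname{Bin}(G,p)$, define

$$\psi_a(p)=\mathbb E\,a_k,\qquad w_a(p)=\frac{\psi_a(p)}{V(p)},\qquad \nu_a(p)=\mathbb E\,u_k,\qquad \bar\nu_a=\max_{q\in[0,1]}\nu_a(q).$$

**Lemma 3.1.** Under Assumption 1, conditionally on $\theta_t$,

$$\mathbb E\,\hat g_t=\mathbb E_x[\psi_a(p_x)\nabla\ell_x]=\mathbb E_x[w_a(p_x)\nabla p_x].$$

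If $BG\le\sigma^2$, then also $\mathbb E\|\hat g_t\|^2\le2\sigma^2\bar\nu_a/B$.

Thus $w_a$ is the weight that the rule gives to a prompt, and $\bar\nu_a$ is its largest noise level. Our rates depend on

$$K_a(p)=\frac{G\bar\nu_a}{w_a(p)^2}\qquad\text{and}\qquad K_*(p)=V(p)+\frac1G.$$

Rescaling a rule does not change $K_a$. For an interval $I\subseteq(0,1)$, we write $K_a(I)$ and $K_*(I)$ for the suprema over $I$.

**Lemma 3.2.** For every $G\ge2$ and $p\in(0,1)$:

1. Every rule has $K_a(p)\ge K_*(p)/9$.
2. GRPO has $K_a(p)\le V(p)+1/(G-1)\le2K_*(p)$.
3. The unnormalized rule has $K_a(p)=G/(4(G-1))$.
4. Variance normalization and MaxRL have $K_a(1/2)\ge G/(32e)$.

The proofs are in Appendix B.

### 3.2 Minimax Optimality and Uniqueness

If prompts of different difficulty pull in opposite directions, reweighting them can reverse the gradient. We therefore ask that difficulty levels do not conflict on average.

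**Assumption 2 (Alignment on $I$).** The objective $J$ has a maximizer $\theta^*\in\Theta$ with $\|\theta^*\|\le R$. For every $\theta\in\Theta$, the quantity $D_x=\langle\nabla p_x(\theta),\theta^*-\theta\rangle$ satisfies

$$\mathbb E[D_x\mid p_x(\theta)]\ge0,\qquad \mathbb E\big[\mathbf 1\{p_x(\theta)\in I\}\,D_x\big]\ge\tfrac12\big(J(\theta^*)-J(\theta)\big).$$

The interval $I$ records where the remaining gain lies. For $I=(0,1)$, the second inequality is the standard one-point relaxation of concavity. Individual prompts may interfere, and there may be prompts of any difficulty that cannot be improved. Let $\mathcal P(I,R,\sigma)$ be the class of problems that satisfy Assumptions 1 and 2.

**Theorem 3.1 (Convergence rate of every rule).** Let $BG\le\sigma^2$. Run Algorithm 1 with $\eta=R\sqrt{B/(2\sigma^2\bar\nu_aT)}$, and draw $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{T-1}$. On every problem in $\mathcal P(I,R,\sigma)$,

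$$J(\theta^*)-\mathbb EJ(\hat\theta)\le2R\sigma\sqrt{\frac{2K_a(I)}N}.$$

For GRPO this is at most $4R\sigma\sqrt{K_*(I)/N}$. The algorithm does not depend on $I$.

The lower bounds use the following family.

**Test problems.** Fix a smooth function $h_v(\theta)$ with $\|\nabla_\theta h_v\|\le1$, where $v\in\mathbb R^d$ is a hidden unit vector. Each prompt has a hidden *type*, consisting of a bias $b\in\mathbb R$ and a sensitivity $\lambda\in[0,1]$. A response has two independent parts: an answer $r\in\{0,1\}$ with logit $\ell_x=b+\lambda h_v(\theta)$, and a part $y\sim\mathcal N(\theta,\mathrm{Id})$ that the verifier ignores. The reward is $r$, and the score is

$$s=(r-p_x)\nabla\ell_x+\xi,\qquad\xi\sim\mathcal N(0,\mathrm{Id}).\tag{1}$$

Assumption 1 holds with $\sigma^2=d$. When $h_v=L\langle v,\theta\rangle$, the policy is log-linear, with feature $y+r\lambda Lv$ over a fixed base measure.

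**Theorem 3.2 (Matching lower bounds).** Fix $G\ge2$, $R>0$, an interval $I$, and an interior point $p$ of $I$. Let $\sigma^2=d\ge100$ be an integer. In each case below, for all sufficiently large $N$, every learner of the stated kind satisfies

$$J(\theta^*)-\mathbb EJ(\hat\theta)\ge cR\sigma\sqrt{\frac KN}$$

on some log-linear problem in $\mathcal P(I,R,\sigma)$.

1. Arbitrary learners, with $K=V(p)$, if $d\ge R^2$.
2. Learners with cap $G$, with $K=K_*(p)$, if $d\ge R^2$.
3. $a$-learners, with $K=K_a(p)$, if $d\ge R^2K_a(p)/V(p)$ and $B\ge B_0(a,p)$.

The threshold $B_0(a,p)$ depends only on $a$ and $p$. For the unnormalized rule it is at most $C\big(\log\frac1{V(p)}+\frac1{GV(p)}\big)$.

**Remark.** Some condition on $B$ is necessary in case 3. For $B=1$, the optimizer can read the rewards and apply GRPO's divisor itself. The theorem shows that once enough groups have been averaged, a missing normalization cannot be repaired.

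Call a rule *$\rho$-optimal* if the following holds for all $I,R,\sigma,B,T$ with $BG\le\sigma^2$: some $a$-learner has expected suboptimality at most $\rho R\sigma\sqrt{K_*(I)/N}$ throughout $\mathcal P(I,R,\sigma)$. The optimizer may depend on all of these parameters.

**Corollary 3.1 (Uniqueness of GRPO's weighting).** GRPO is $4$-optimal for every $G$. If a rule $a$ is $\rho$-optimal and is scaled so that $G\bar\nu_a=1$, then

$$\frac{c/\rho}{\sqrt{p(1-p)+1/G}}\le w_a(p)\le\frac3{\sqrt{p(1-p)+1/G}}\qquad\text{for all }p\in(0,1).$$

In particular, each of the other three rules in the table needs $\Omega(G)$ times as many rollouts as GRPO on some class, whatever its optimizer. The unnormalized rule loses on very hard or nearly solved prompts. Variance normalization and MaxRL lose on prompts of medium difficulty.

### 3.3 Global Convergence and a Quadratic Separation

Theorem 3.2 concerns small errors. We now follow a hard prompt until it is solved, with no constraint on $\theta$ and without Assumption 2. Fix $0<\alpha\le1/200$, and put $I_\alpha=[\alpha,1-\alpha]$ and $\Lambda=\log\frac{1-\alpha}\alpha$.

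**Assumption 3 (Positive transfer to a prompt $x_0$).** We have $\Theta=\mathbb R^d$, and $\nabla\ell_{x_0}$ is $1$-Lipschitz. Whenever $p_{x_0}(\theta)\in I_\alpha$, the quantity $Q_x=\langle\nabla\ell_{x_0}(\theta),\nabla\ell_x(\theta)\rangle$ satisfies

$$\mathbb E[Q_x\mid p_x(\theta)]\ge0,\qquad\mathbb E\big[\mathbf 1\{p_x(\theta)\in I_\alpha\}\,Q_x\big]\ge\mu>0.$$

For example, take the orthogonal log-linear model of Ge et al. (2026) with $n$ prompts. Suppose that feature differences have norm at most one and that each correct answer is separated with margin $\gamma$. Then $\gamma\le\|\nabla\ell_x\|\le1$ and $\|\nabla^2\ell_x\|\le1$, so every prompt satisfies Assumption 3 with $\mu=\gamma^2/n$.

**Theorem 3.3 (Global convergence of the last iterate).** Suppose that Assumptions 1 and 3 hold, $BG\le\sigma^2$, and $p_{x_0}(\theta_0)\ge3\alpha$. Let $\Gamma_a=\max_{p\in I_\alpha}K_a(p)/V(p)^2$ and $\delta\in(0,1)$. Run Algorithm 1 with

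$$\eta=\frac{2\Lambda}{T\mu\min_{I_\alpha}\psi_a},\qquad N\ge\frac{256\,\Lambda^2\sigma^2\,\Gamma_a}{\delta\mu^2}.$$

Then $p_{x_0}(\theta_T)\ge1-3\alpha$ with probability at least $1-\delta$. GRPO has $\Gamma_a\le8\big(\frac1\alpha+\frac1{G\alpha^2}\big)$, and the unnormalized rule has $\Gamma_a\le2/\alpha^2$.

If every prompt meets these conditions, then $\mathbb EJ(\theta_T)\ge1-3\alpha-\delta$.

**Theorem 3.4 (Quadratic separation).** Let $G\ge2$, and let $\sigma^2=d\ge C\Lambda^2/\alpha$ be an integer. Consider either

1. a learner with cap $G$ and $N\le\dfrac{c\sigma^2}\Lambda\Big(\dfrac1\alpha+\dfrac1{G\alpha^2}\Big)$, or
2. an $a$-learner for the unnormalized rule, with $B\ge C\big(\Lambda+\frac1{G\alpha}\big)$ and $N\le\dfrac{c\sigma^2}{\Lambda\alpha^2}$.

There is a problem satisfying Assumption 1 with the following properties. Half of its prompts start at pass rate $3\alpha$ and satisfy Assumption 3 with $\mu=1/16$. With probability at least $9/10$, the learner's output has pass rate at most $9\alpha$ on all of these prompts.

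**Remark.** Take $G=\lceil1/\alpha\rceil$ and any $B$ with $C\Lambda\le B\le\sigma^2/G$. GRPO solves these prompts with $\tilde O(\sigma^2/\alpha)$ rollouts. With the same $G$ and $B$, the unnormalized rule needs $\tilde\Omega(\sigma^2/\alpha^2)$ rollouts under every optimizer, and larger groups do not help it.

### 3.4 When Normalization Helps

Worst-case optimality does not make GRPO best on every problem. Fix a finitely supported distribution of types $(b,\lambda)$ with $\mathbb E\lambda>0$. Consider the test problems with $h_v=L\langle v,\theta\rangle$ on the unit ball. Let $p=1/(1+e^{-b})$ be the initial pass rate, and define the *efficiency*

$$\mathcal E_a=\frac{\big(\mathbb E[\lambda\psi_a(p)]\big)^2}{G\,\mathbb E[\nu_a(p)]}.\tag{2}$$

As $L\to0$, the event $\langle v,\hat\theta\rangle>1/2$ corresponds to gaining over half of the possible improvement in $J$.

**Theorem 3.5 (Rollout complexity on a fixed population).** Let $B$ and $d$ be sufficiently large, depending on the rule and the population. Then, for all sufficiently small $L$, the least $N$ for which some $a$-learner achieves $\langle v,\hat\theta\rangle>1/2$ with probability at least $2/3$ for every $v$ satisfies

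$$\frac{c\,d}{L^2\mathcal E_a}\le N\le\frac{C\,d}{L^2\mathcal E_a}.$$

**Remark.** As $G\to\infty$, the efficiency tends to $(\mathbb E[\lambda\sqrt V])^2$ for GRPO and to $(\mathbb E[\lambda V])^2/\mathbb EV$ for the unnormalized rule. If all improvable prompts have variance $V_1$, the ratio is $\mathbb EV/V_1$. So normalization raises efficiency when the improvable prompts have less reward variance than the average prompt, and lowers it when they have more. If all prompts are equally sensitive, the unnormalized rule maximizes (2), by Cauchy–Schwarz.

For $G=8$, the unnormalized rule has $K_a=2/7$, while GRPO's $K_a$ falls to about $1/7$ at extreme pass rates. A factor of about two is consistent with the modest gains that Ge et al. (2026) report at this group size.

Theorems 3.1 and 3.3 are proved in Appendix C, and the remaining results in Appendix D.

## 4 Conclusion

Dividing by the standard deviation gives every mixed group the same noise level. When rollout noise dominates and difficulty levels do not conflict, this makes GRPO minimax optimal at every difficulty. No substantially different weighting has that property, and no optimizer restores it after averaging.

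**Limitation.** We treat on-policy updates with binary rewards, without clipping or a KL penalty. The lower bounds concern black-box access through rewards and sequence-level scores. The $1/G$ term also requires that the learner cannot read a prompt's type from its text. Theorems 3.3 and 3.4 differ by a factor $\Lambda^3$. We have not measured Assumptions 2 and 3 on language models, and we claim no optimality when they fail.

## A Related Work

**What normalization computes.** The contrast form of the update, the weight $w_a$ and GRPO's limiting arcsine objective are known (Davis and Recht, 2025; Thrampoulidis et al., 2025; Bay and Yearick, 2026). The mean formula in Lemma 3.1 is therefore not new. Thrampoulidis et al. observe that the arcsine is a variance-stabilizing transform, and leave its connection to optimization open. Okonkwo et al. (2026) use the corresponding Fisher–Rao coordinate to design curricula. It is also known that GRPO's squared advantages have a constant sum (for example, Li et al., 2026), and that normalization amplifies noise from low-variance prompts (Wang et al., 2026). To our knowledge, the matching lower bounds and the uniqueness result are new.

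**Optimality in RLVR.** Zhou et al. (2026) prove an oracle property and asymptotic optimality for the group-mean baseline. Their comparison is among baselines for unnormalized estimators, whereas ours is among weightings and against all learners. Mousavi-Hosseini and Erdogdu (2026) prove minimax optimality of policy gradient variants with a separate behavior policy, for linear models with a margin and a unique correct response. In that model they need no advantage shaping, and one success reveals the answer. In ours, a success is a noisy observation.

**Convergence and interference.** Suk and Duan (2025) relate convergence to an alignment signal and to step-size conditions. He et al. (2026) use the same family of rules and show that interference can permanently lose solvable prompts. Realizability alone therefore cannot replace Assumption 3.

**Techniques.** The oracle model and the argument for Theorem 3.1 come from stochastic optimization (Nemirovski and Yudin, 1983; Agarwal et al., 2012). The one-point condition follows Hardt et al. (2018). Bounding mutual information through a logarithmic Sobolev inequality follows Aras et al. (2019). The logits of our test problems are those of the two-parameter model of item response theory.

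## B Analysis of Signal and Noise

### B.1 Proof of Lemma 3.1

The score identities and $\nabla p_x=V(p_x)\nabla\ell_x$ give $\mathbb E[s\mid x,r]=(r-p_x)\nabla\ell_x$. Given the prompts and rewards, the scores are independent. A group gradient therefore has conditional mean $a_k\nabla\ell_x$, which proves the first claim. Its conditional total variance is at most $\sigma^2u_k$, since $u_k=a_k^2(1/k+1/(G-k))$ for $0<k<G$.

By Jensen's inequality and $a_k^2\le Gu_k/4$,

$$\mathbb E\|\hat g_t\|^2\le\mathbb E\,a_k^2+\frac{\sigma^2}B\,\mathbb E\,u_k\le\bar\nu_a\Big(\frac G4+\frac{\sigma^2}B\Big)\le\frac{2\sigma^2\bar\nu_a}B.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.2

Write $V=V(p)$. We use $\mathbb E[k(G-k)]=G(G-1)V$. The identity $k(G-k)\binom Gk=G(G-1)\binom{G-2}{k-1}$ gives

$$w_a(p)=G(G-1)\,\mathbb E\,\frac{a_{j+1}}{(j+1)(G-1-j)},\qquad j\sim\operatorname{Bin}(G-2,p).\tag{3}$$

*Part 1.* Cauchy–Schwarz gives $\psi_a^2\le\nu_a\,\mathbb E[k(G-k)/G]=(G-1)V\nu_a$. Hence $K_a(p)\ge GV/(G-1)$, which is at least $1/G$ on $[1/G,1-1/G]$.

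For $p<1/G$, the likelihood ratio of $\operatorname{Bin}(G-2,p)$ to $\operatorname{Bin}(G-2,1/G)$ is at most $(1-1/G)^{-(G-2)}\le e$. So (3) gives $w_a(p)\le e\,w_a(1/G)$, and $K_a(p)\ge e^{-2}/G$. The case $p>1-1/G$ is symmetric. Thus $K_*\le(1+e^2)K_a\le9K_a$.

*Part 2.* GRPO has $u_k=1/G$ for $0<k<G$, so $G\bar\nu_a\le1$. By (3) and Jensen's inequality,

$$\frac1{w_a(p)^2}\le\frac{\mathbb E[(j+1)(G-1-j)]}{(G-1)^2}=\frac{(G-2)(G-3)V+G-1}{(G-1)^2}\le V+\frac1{G-1}.$$

*Part 3.* Here $w_a=(G-1)/G$ and $\nu_a(q)=(G-1)V(q)/G^2$.

*Part 4.* Both rules have $a_k\le1$, so $w_a(1/2)\le4$. Both have $u_1\ge1/2$, so $\bar\nu_a\ge\nu_a(1/G)\ge1/(2e)$. $\blacksquare$

## C Convergence Analysis

### C.1 Proof of Theorem 3.1

Put $M^2=2\sigma^2\bar\nu_a/B$, so that $\eta=R/(M\sqrt T)$. Projection is nonexpansive, so

$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\langle\hat g_t,\theta^*-\theta_t\rangle+\eta^2\|\hat g_t\|^2.$$

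Summing and applying Lemma 3.1 gives

$$\frac1T\sum_{t<T}\mathbb E\big[w_a(p_x(\theta_t))\,D_x(\theta_t)\big]\le\frac{RM}{\sqrt T}=R\sigma\sqrt{\frac{2G\bar\nu_a}N}.$$

Condition on $\theta_t$ and $p_x(\theta_t)$. By Assumption 2, the $t$-th summand is at least $\frac12(\inf_Iw_a)\,\mathbb E[J(\theta^*)-J(\theta_t)]$. This proves the general bound, and Lemma 3.2 gives the bound for GRPO. $\blacksquare$

### C.2 Proof of Theorem 3.3

Write $\ell=\ell_{x_0}$, $z_t=\ell(\theta_t)$ and $\psi=\min_{I_\alpha}\psi_a$, so that $\Gamma_a=G\bar\nu_a/\psi^2$. The condition $p_{x_0}(\theta_t)\in I_\alpha$ means $|z_t|\le\Lambda$, and the initial condition gives $z_0\ge-\Lambda+1$. Define

$$M_t=\eta\sum_{j<t}\big\langle\nabla\ell(\theta_j),\ \hat g_j-\mathbb E[\hat g_j\mid\theta_j]\big\rangle,\qquad U=\eta^2\sum_{j<T}\|\hat g_j\|^2.$$

Then $M_t$ is a martingale. By Lemma 3.1,

$$\mathbb EM_T^2\le\mathbb EU\le\frac{8\Lambda^2\sigma^2\Gamma_a}{N\mu^2}\le\frac\delta{32}.$$

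By Doob's and Markov's inequalities, with probability at least $1-\delta$ we have both $\max_t|M_t|\le1/4$ and $U\le1/16$. Work on this event. Each step then changes $z_t$ by at most $\sqrt U\le1/4$.

Whenever $|z_j|\le\Lambda$, Assumption 3 gives $\eta\langle\nabla\ell(\theta_j),\mathbb E[\hat g_j\mid\theta_j]\rangle\ge\eta\psi\mu=2\Lambda/T$. So if $|z_j|\le\Lambda$ for all $s\le j<t$, smoothness yields

$$z_t\ge z_s+\frac{2\Lambda(t-s)}T+(M_t-M_s)-\frac U2\ge z_s+\frac{2\Lambda(t-s)}T-\frac34.\tag{4}$$

Suppose that $z_t\le\Lambda$ for all $t\le T$. Induction with (4) shows that $z_t\ge-\Lambda$ throughout. Then (4) gives $z_T>\Lambda$, a contradiction.

Hence there is a last time $t_1\le T$ with $z_{t_1}>\Lambda$. If $t_1<T$, then $z_{t_1+1}\ge\Lambda-1/4$, and the same induction from $s=t_1+1$ gives $z_T\ge\Lambda-1$. In either case $1-p_{x_0}(\theta_T)\le e\alpha\le3\alpha$.

The bounds on $\Gamma_a$ follow from Lemma 3.2 and $V\ge\alpha/2$ on $I_\alpha$. $\blacksquare$

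## D Analysis of the Lower Bounds

### D.1 Auxiliary Lemmas

Run a learner on a test problem, and let $Z$ be its transcript, including its random seed. With respect to a measure that does not depend on $v$, the density $P_v(Z)$ is a finite product of positive smooth functions of $v$. Define the Fisher information

$$\mathcal F=\sup_{\|v\|=1}\mathbb E_v\|\nabla_v\log P_v(Z)\|^2.$$

Derivatives in $v$ are taken in $\mathbb R^d$, so they dominate derivatives along the sphere. We use two standard facts. Revealing more data cannot decrease Fisher information. Also, the $v$-gradients of successive conditional log-likelihoods are martingale differences, so their second moments add.

**Lemma D.1.** Let $v$ be uniform on the unit sphere, with $d\ge2$. Let $\theta^1,\dots,\theta^n$ be functions of $Z$. If $\beta\in(0,1)$ and $d\beta^2/2>\log n$, then

$$\mathbb P\big(\exists i:\langle v,\theta^i\rangle>\beta\|\theta^i\|\big)\le\frac{\mathcal F/d+\log2}{d\beta^2/2-\log n}.$$

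*Proof.* The uniform measure on the sphere satisfies $\operatorname{Ent}(f^2)\le\frac2{d-1}\mathbb E\|\nabla f\|^2$ (Mueller and Weissler, 1982). Apply this to $f(v)=\sqrt{P_v(z)}$ and integrate over $z$. The mutual information then satisfies $\mathrm I(v;Z)\le\mathcal F/(2(d-1))\le\mathcal F/d$.

For a fixed unit vector $u$, we have $\mathbb P(\langle v,u\rangle>\beta)\le e^{-d\beta^2/2}$ (Ball, 1997, Lemma 2.2). So the event has probability at most $ne^{-d\beta^2/2}$ under the product of the marginals of $v$ and $Z$. If its true probability is $P$, data processing for relative entropy gives $\mathrm I(v;Z)\ge P\,(d\beta^2/2-\log n)-\log2$. $\blacksquare$

The next three lemmas bound $\mathcal F$. Put

$$H_0=\sup\|\nabla_vh_v\|^2,\qquad H_1=\sup\|\nabla_v\nabla_\theta h_v\|_F^2,\qquad H=H_0+H_1,$$

with suprema over unit $v$ and $\theta\in\Theta$. Let $\bar V$ be an upper bound on $V(p_x(\theta))$ over the same range, for all prompts with $\lambda>0$.

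**Lemma D.2 (Arbitrary learners).** Every learner has $\mathcal F\le3N\bar VH$.

*Proof.* Reveal all types. Prompts with $\lambda=0$ carry no information. For another prompt, write $p=p_x$, $\ell=\ell_x$ and $m_r=(r-p)\nabla_\theta\ell$. By (1), the density $f_v$ of one rollout satisfies

$$\nabla_v\log f_v(r,s)=(r-p)\nabla_v\ell+\dot m_r^\top(s-m_r),\tag{5}$$

where $\dot m_r=(r-p)\nabla_v\nabla_\theta\ell-V(p)\,\nabla_\theta\ell\,(\nabla_v\ell)^\top$ is the Jacobian of $m_r$ in $v$. Since $V(p)\le|r-p|$ and $\|\nabla_\theta\ell\|\le1$,

$$\|\dot m_r\|_F^2\le2(r-p)^2H.\tag{6}$$

The vector $s-m_r$ is standard Gaussian and independent of $r$. So (5) has second moment at most $3V(p)H$. Sum over the rollouts. $\blacksquare$

A *two-type problem with noise level $q$* has two equally likely types. *Signal* prompts have $\lambda=1$ and a common bias. *Noise* prompts have $\lambda=0$ and pass rate $q$.

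**Lemma D.3 (Learners with a cap).** Consider a two-type problem with noise level $1/G$. Suppose that the pass rate of signal prompts never exceeds $\bar p\le1/G$. Then every learner with cap $G$ has $\mathcal F\le CNG\bar p^{\,2}H$.

*Proof.* **Step 1: one rollout.** Let $f_0$ and $f_v$ be the densities of a noise rollout and a signal rollout at the current $\theta$, and put $z=f_v/f_0$. Under $f_0$ we have $\mathbb Ez=1$ and $\mathbb E\nabla_vz=0$.

The measure $z^2f_0$ gives the rewards $1$ and $0$ the masses

$$W_1=Gp^2e^{\|m_1\|^2}\le eGp^2,\qquad W_0=\frac{(1-p)^2e^{\|m_0\|^2}}{1-1/G}\le1+\frac2G.$$

Here we used $\|m_0\|\le p$ and $(1-p)^2e^{p^2}\le1$. Conditionally on $r$ under this measure, $s-m_r\sim\mathcal N(m_r,\mathrm{Id})$. By (6), the conditional second moment of (5) is at most $10(r-p)^2H$. Therefore, under $f_0$,

$$\mathbb E(z-1)^2=W_0+W_1-1\le\frac5G,\qquad\mathbb E\|\nabla_vz\|^2\le10H(W_1+p^2W_0)\le\varepsilon^2,\tag{7}$$

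where $\varepsilon^2=40G\bar p^{\,2}H$.

**Step 2: splitting the information by prompt.** Draw $N$ prompts in advance, indexed by order of first use. Let $\tau_x\le G$ be the number of rollouts on prompt $x$. Let $M_x$ be the product of their ratios $z$, and put $Y_x=\nabla_vM_x$. Up to a factor free of $v$, the likelihood is $\prod_x(1+M_x)/2$. Its logarithm has gradient $\sum_xY_x/(1+M_x)$.

Each rollout changes exactly one summand, and the change is the gradient of that rollout's conditional log-likelihood. The summands are therefore orthogonal martingales.

Let $\mathbb P^x$ and $\mathbb E^x$ refer to the law conditional on $x$ being a noise prompt. The law of the transcript has density $(1+M_x)/2$ with respect to $\mathbb P^x$. Hence

$$\mathbb E_v\|\nabla_v\log P_v\|^2=\frac12\sum_x\mathbb E^x\frac{\|Y_x\|^2}{1+M_x}\le\frac12\sum_x\mathbb E^x\|Y_x\|^2.\tag{8}$$

**Step 3: charging the information to rollouts.** Fix $x$. Under $\mathbb P^x$, each new rollout on $x$ has law $f_0$ given the past. It updates $(M,Y)$, initially $(1,0)$, by the centered increments $M(z-1)$ and $Y(z-1)+M\nabla_vz$. Put

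$$\Phi=(M-1)^2+\frac{\|Y\|^2}{G\varepsilon^2}.$$

By (7) and $M^2\le2+2(M-1)^2$, the conditional expected increase of $\Phi$ at such a rollout is at most

$$\frac{7M^2}G+\frac{10}G\cdot\frac{\|Y\|^2}{G\varepsilon^2}\le\frac{14}G(1+\Phi).$$

Let $\Phi_j$ be its value after $\min(j,\tau_x)$ rollouts on $x$. The learner decides to take a rollout before seeing it, so

$$\mathbb E^x\Phi_j\le\Big(1+\frac{14}G\Big)\mathbb E^x\Phi_{j-1}+\frac{14}G\,\mathbb P^x(\tau_x\ge j).$$

Since $\Phi_0=0$, iterating to $j=G$ gives $\mathbb E^x\Phi_G\le14e^{14}\,\mathbb E^x\tau_x/G$. Thus $\mathbb E^x\|Y_x\|^2\le C\varepsilon^2\,\mathbb E^x\tau_x$. Finally, $\mathbb E^x\tau_x\le2\,\mathbb E_v\tau_x$ and $\sum_x\tau_x\le N$. Substituting in (8) proves the lemma. $\blacksquare$

For the next lemma, fix a rule and a pair $(v,\theta)$. Draw a prompt and its success count $k$, and define

$$m=\mathbb E[\lambda a_k],\quad\bar u=\mathbb E\,u_k,\quad\mathcal E=\frac{m^2}{G\bar u},\quad B_*=\max\Big\{\frac{\mathbb E[\lambda^2a_k^2]}{m^2},\ \frac{8\max_ku_k}{\bar u}\log\frac1{\mathcal E}\Big\}.$$

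Thus $\mathcal E$ is the efficiency (2) at the current pass rates.

**Lemma D.4 (Learners that see the minibatch gradient).** If $B\ge\sup_{v,\theta}B_*$, then every $a$-learner has

$$\mathcal F\le N\big(\bar VH_0+5H_1\sup\nolimits_{v,\theta}\mathcal E\big).$$

*Proof.* Reveal all types and consider one round. Its rewards carry information at most $BG\bar VH_0$. By (1), given the types and rewards,

$$B\hat g\sim\mathcal N(A\nabla_\theta h_v,\ S\cdot\mathrm{Id}),\qquad A=\sum_{i=1}^B\lambda_ia_{k_i},\quad S=\sum_{i=1}^Bu_{k_i}.$$

So $\hat g$ adds information at most $H_1\mathbb E[A^2/S]$, where $0/0=0$.

The first condition on $B$ gives $\mathbb EA^2\le2B^2m^2$. The second and the multiplicative Chernoff bound give

$$\mathbb P(S<B\bar u/2)\le\exp\Big(-\frac{B\bar u}{8\max_ku_k}\Big)\le\mathcal E.$$

By Cauchy–Schwarz, we always have $A^2/S\le\sum_ik_i(G-k_i)/G\le BG/4$. Hence

$$\mathbb E\frac{A^2}S\le\frac{4Bm^2}{\bar u}+\frac{BG\mathcal E}4\le5BG\mathcal E.$$

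Sum over the $N/(BG)$ rounds. $\blacksquare$

We record two consequences for a two-type problem whose noise level maximizes $\nu_a$. If the signal pass rate is $p$, then $m=\psi_a(p)/2$ and $\bar\nu_a/2\le\bar u\le\bar\nu_a$. Therefore

$$\frac{V(p)^2}{4K_a(p)}\le\mathcal E\le\frac{V(p)^2}{2K_a(p)}.\tag{9}$$

For the unnormalized rule, this noise level is $1/2$. Writing $V=V(p)$, we have $m\ge V/4$, $\mathcal E\ge V^2/2$ and $\max_ku_k/\bar u\le4$. Moreover $a_k\le\min(k,G-k)/G$, so a signal prompt has $\mathbb Ea_k^2\le4V^2+2V/G$. It follows that

$$B_*\le C\Big(\log\frac1V+\frac1{GV}\Big).\tag{10}$$

### D.2 Proof of Theorem 3.2

Write $V=V(p)$. Let $\Theta$ be the ball of radius $R$. Take a two-type problem with $h_v=L\langle v,\theta\rangle$ and signal bias $\log\frac p{1-p}$.

We will choose $L\to0$ as $N\to\infty$, so that the signal pass rate tends to $p$ uniformly in $v$ and $\theta$. For large $N$ we then have $L\le1$, the signal pass rate lies in $I$, and its variance is within a factor $\sqrt2$ of $V$.

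The maximizer is $\theta^*=Rv$. Noise prompts have $D_x=0$. By the mean value theorem, signal prompts have

$$D_x=V(p_x(\theta))\,L\,(R-\langle v,\theta\rangle)\ge\tfrac12\big(p_x(\theta^*)-p_x(\theta)\big)\ge0.$$

So the problem belongs to $\mathcal P(I,R,\sigma)$.

Here $H_0=L^2R^2$ and $H_1=L^2d$. We claim that, for a suitable noise level and an absolute constant $C_1$,

$$\mathcal F\le C_1NL^2d\,V^2/K.\tag{11}$$

- *Case 1.* Use any noise level and apply Lemma D.2.
- *Case 2.* If $V>1/(4G)$, then $K\le5V$ and Lemma D.2 suffices. Otherwise assume $p\le1/2$, exchanging the two reward values if necessary. Then $p\le2V$, so for large $N$ Lemma D.3 applies with $\bar p=4V\le1/G$. Since $G\le5/(4K)$, it gives (11).
- *Case 3.* Use a noise level that maximizes $\nu_a$. Let $B_0(a,p)$ be twice the value of $B_*$ at signal pass rate $p$. By continuity, Lemma D.4 applies for large $N$. With (9) it gives $\mathcal F\le CNL^2(VR^2+dV^2/K)$, and the condition on $d$ yields (11). The stated bound on $B_0$ follows from (10).

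Set $L^2=dK/(32C_1NV^2)$, so that $\mathcal F/d\le d/32$. Apply Lemma D.1 to $\hat\theta$ with $\beta=1/2$. Since $d\ge100$, it shows that $\langle v,\hat\theta\rangle\le R/2$ with probability at least $1/2$. On that event,

$$J(\theta^*)-J(\hat\theta)\ge\frac12\cdot\frac V2\cdot\frac{LR}2.$$

The expected suboptimality, averaged over $v$, is thus at least $VLR/16=cR\sqrt{dK/N}$. Some $v$ attains at least this average. $\blacksquare$

### D.3 Proof of Corollary 3.1

The first claim is Theorem 3.1. Let $a$ be $\rho$-optimal, and let $p$ be interior to $I$. Take $R=1$, and choose $B$, then $d=\sigma^2$, then $N$ large enough for case 3 of Theorem 3.2, with $BG\le d$. This gives $c^2K_a(p)\le\rho^2K_*(I)$. Shrinking $I$ to $p$ and using Lemma 3.2,

$$K_*(p)/9\le K_a(p)\le(\rho/c)^2K_*(p).$$

With the stated scaling, $K_a=w_a^{-2}$, and the claim follows. $\blacksquare$

### D.4 Proof of Theorem 3.4

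**Step 1: the problem.** Put $R=16\Lambda$, $b=\log\frac{3\alpha}{1-3\alpha}$, and

$$F_v(\theta)=\langle v,\theta\rangle-\frac{\|\theta\|^2}{2R}.$$

Then $\|\nabla F_v\|^2=\|v-\theta/R\|^2=1-2F_v/R$. Choose a smooth function $\chi$ that equals $t/2$ for $t\ge-4$, is constant for $t\le-8$, and satisfies $0\le\chi'\le1/2$ and $|\chi''|\le1/4$. Take a two-type problem on $\Theta=\mathbb R^d$ with $h_v=\chi(F_v)$ and signal bias $b$. Signal prompts start at pass rate $3\alpha$.

The derivatives of $h_v$ vanish unless $F_v\ge-8$. On that set, $\|\nabla F_v\|^2\le2$ and $\|\theta\|\le3R$. Hence $\|\nabla h_v\|\le1$ and $\|\nabla^2h_v\|\le\frac12+\frac1{2R}\le1$ everywhere.

Note that $0<b+\Lambda<2$. So if the signal pass rate lies in $I_\alpha$, then $-4<F_v\le4\Lambda=R/4$. In that case $\|\nabla h_v\|^2\ge1/8$. Since half of the prompts are signal prompts, each satisfies Assumption 3 with $\mu=1/16$.

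**Step 2: a truncated problem.** Choose a smooth $\tilde\chi$ that agrees with $\chi$ on $(-\infty,2]$, is constant on $[6,\infty)$, and obeys the same derivative bounds. Replace $h_v$ by $\tilde\chi(F_v)$. Since $-4\le\tilde\chi\le3$, the signal pass rate now always lies in $[\alpha/20,61\alpha]$.

For the truncated problem,

$$\nabla_vh_v=\tilde\chi'\,\theta,\qquad\nabla_v\nabla_\theta h_v=\tilde\chi'\,\mathrm{Id}+\tilde\chi''\,\nabla F_v\,\theta^\top.$$

The condition on $d$ gives $R^2\le\alpha d$. Hence $H_0\le3R^2\le3\alpha d$ and $H_1\le(\sqrt d/2+2R)^2\le d$.

**Step 3: information in the truncated problem.**

- In case 1 with $61\alpha\le1/G$, use noise level $1/G$. Lemma D.3 gives $\mathcal F\le CNG\alpha^2d$. In this range $1/\alpha\le1/(G\alpha^2)$.
- In case 1 with $61\alpha>1/G$, use any noise level. Lemma D.2 gives $\mathcal F\le CN\alpha d$. In this range $1/(G\alpha^2)\le61/\alpha$.
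- In case 2, use noise level $1/2$. Lemma D.4, (9) and (10) give $\mathcal F\le CN\alpha^2d$.

In every case, the bound on $N$ gives $\mathcal F/d\le d/(20R)$ once the constant $c$ in the theorem is small enough.

**Step 4: the learner stays where the two problems agree.** If $\langle v,\theta\rangle\le\beta\|\theta\|$, then $F_v(\theta)\le R\beta^2/2$. So $F_v(\theta)>2$ implies $\langle v,\theta\rangle>(2/\sqrt R)\|\theta\|$.

Apply Lemma D.1 with $\beta=2/\sqrt R$ to the learner's queries and output, which number at most $N+1$. Since $N\le d/\alpha^2$ and $d\ge C\Lambda^2/\alpha$, we have $\log(N+1)\le d/R$ and $\log2\le d/(20R)$. The probability that any of these points has $F_v>2$ is therefore at most

$$\frac{d/(20R)+d/(20R)}{2d/R-d/R}=\frac1{10}.$$

The original and truncated problems have the same rollout distribution wherever $F_v\le2$. Their runs can thus be coupled to agree until the first point with $F_v>2$, so the same probability bound holds in the original problem. When $F_v(\hat\theta)\le2$, the signal logit is at most $b+1$, and the pass rate is at most $3e\alpha\le9\alpha$. The probability bound holds on average over $v$, and hence for some $v$. $\blacksquare$

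### D.5 Proof of Theorem 3.5

**Lower bound.** Take $B$ at least twice the value of $B_*$ at the initial pass rates, and $d\ge\max(100,1/\mathcal E_a)$. For small $L$, continuity and Lemma D.4 give

$$\mathcal F\le NL^2\big(\tfrac14+10\,\mathcal E_ad\big)\le11NL^2\mathcal E_ad.$$

If $N\le d/(352L^2\mathcal E_a)$, then $\mathcal F/d\le d/32$. Lemma D.1 with $\beta=1/2$ bounds the success probability, averaged over $v$, by $1/2$.

**Upper bound.** Query $\theta=0$ in every round, and let $\bar g$ be the average of the minibatch gradients. Evaluate $m$ and $\bar u$ at $\theta=0$. Each group gradient has mean $Lmv$. Its second moment is at most $\bar u(L^2G/4+d)$, which is at most $2d\bar u$ for small $L$. Therefore

$$\mathbb E\Big\|\frac{\bar g}{Lm}-v\Big\|^2\le\frac{2d}{L^2\mathcal E_aN}.$$

For $N\ge24d/(L^2\mathcal E_a)$, this error has norm below $1/2$ with probability at least $2/3$. On that event, $\hat\theta=\bar g/\|\bar g\|$ satisfies $\langle v,\hat\theta\rangle>1/2$. For small $L$, rounding $N$ up to a multiple of $BG$ at most doubles it. $\blacksquare$
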